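# Critical sets in one-parametric optimization with definable constraint sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongen, Jonker and Twilt showed that a generic one-parameter family of problems with finitely many equality and inequality constraints has five types of generalized critical points. We extend their theorem to constraints $G(x,t)\in K$, where $K$ is any closed set definable in an o-minimal structure on the real field, for example a closed semi-algebraic set. The types refer to a suitable stratification of $K$, which always exists. The families having only these five types form an open and dense set in the strong $C^3$-topology. Every $C^3$-family is moved into this set by almost every perturbation from an explicit space with $n+1$ coefficients per function, $n$ being the number of variables. We determine the branches of the critical set and their quadratic indices. For convex $K$, the closure of the set of nondegenerate Kuhn–Tucker points of a generic family is a one-dimensional manifold, whose boundary we identify. For semidefinite constraints the types are made explicit.

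*Key words:* Parametric Optimization, Generalized Critical Point, Genericity, Stratification, Quadratic Index, Kuhn–Tucker Set, Semidefinite Programming.

## 1. Introduction

Let $K\subset\mathbb R^m$ be closed, and let $f\in C^3(\mathbb R^{n+1},\mathbb R)$ and $G\in C^3(\mathbb R^{n+1},\mathbb R^m)$, where $n,m\ge1$. We write $z=(x,t)$, with a real parameter $t$, and consider the problems

$$\mathcal P(t):\quad\text{Minimize } f(\cdot,t)\ \text{ on }\ \{x\in\mathbb R^n\mid G(x,t)\in K\}.\tag{1}$$

We speak of the *standard case* if $K$ is the product of $\{0\}$ and a nonnegative orthant. For that case Jongen, Jonker and Twilt [13] showed that, generically, every generalized critical point has one of five types. This theorem and the work of Kojima and Hirabayashi [15] underlie the pathfollowing methods of [9].

Our aim is to show that the five types are not tied to the orthant. We assume only that the closed set $K$ is *definable* in an o-minimal structure on the real field [6]. This covers the semidefinite, second-order, copositive, exponential and power cones, as well as closed rank and complementarity constraints. The functions $f,G$ need not be definable.

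Active index sets will be replaced by strata. A *stratification* is a finite partition of $K$ into definable $C^3$-submanifolds $S$. Let $T_yS$ and $N_yS$ denote the tangent and normal spaces, and put

$$\Lambda_S=\{(y,\eta)\mid y\in S,\ \eta\in N_yS\},\qquad \Lambda=\bigcup_S\Lambda_S,\qquad \Delta=\bigcup_S\big(\overline{\Lambda_S}\setminus\Lambda_S\big).\tag{2}$$

Each $\Lambda_S$ is a $C^2$-manifold of dimension $m$. The set $\Delta$ is closed and definable, has dimension at most $m-1$, and is invariant under scaling of $\eta$.

**Definition 1.1.** A vector $\eta\in N_yS$ is *strict* if $(y,\eta)\notin\Delta$. The stratification is *admissible* if $\Lambda$ is closed and the strict vectors are dense in every $N_yS$. The connected components of $\Lambda\setminus\Delta$ are called *chambers*.

Closedness of $\Lambda$ is Whitney's condition (a), and strict vectors are the nondegenerate covectors of stratified Morse theory [8]. Admissible stratifications exist (Lemma 3.1). We fix an arbitrary one, and all notions below refer to it.

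**Definition 1.2.** Let $y=G(z)\in S$ and $B=D_xG(z)$. The point $z$ is a *generalized critical point* (g.c. point) if

$$\lambda D_xf(z)=\eta^TB,\qquad \lambda\in\mathbb R,\ \eta\in N_yS,\tag{3}$$

has a nontrivial solution. We call $\eta$ a *multiplier* if $\lambda=1$, and a *singular multiplier* if $\lambda=0$ and $\eta\neq0$. The point is *regular* if it has no singular multiplier, that is, if $\operatorname{Im}B+T_yS=\mathbb R^m$. A regular g.c. point is a *critical point*. The set of g.c. points is denoted by $\Sigma$.

Every local minimizer is a g.c. point. A critical point has exactly one multiplier, and it is critical for the restriction of $f(\cdot,t)$ to the manifold $\{x\mid G(x,t)\in S\}$. Let $q$ be the Hessian of this restriction. It is a quadratic form on $T=B^{-1}(T_yS)$. We write $\operatorname{ind}$ for the number of negative eigenvalues.

**Definition 1.3.** A critical point is *nondegenerate* if its multiplier $\eta$ is strict and $q$ is nonsingular. Its *quadratic index* is $\mathrm{QI}=\operatorname{ind}q$. Its *chamber* is the chamber containing $(y,\eta)$.

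In the standard case a chamber records the active set and the signs of the inequality multipliers. It therefore takes over the role of the linear indices of [13].

The nondegenerate critical points form Type 1. At Type 2 strictness is lost, and at Type 3 the form $q$ becomes singular. At Types 4 and 5 regularity is lost, and $G^{-1}(S)$ has positive dimension or dimension zero, respectively. The difficulty for general $K$ lies in Types 2 and 5. There, branches arrive from other strata whose curvature may be unbounded, and they cannot be found by deleting a constraint. We obtain them from the structure of $\Lambda$ along $\Delta$.

Classifications in the manner of [13] are known for semi-infinite problems [14] and for scalar complementarity constraints [3]. For standard constraints with several parameters see [10, 11], and for functions on a manifold with boundary see [2]. Without a parameter, generic nondegeneracy is known for nonlinear semidefinite programs [5] and for semi-algebraic problems [7]. Solution trajectories of linear semidefinite programs are classified by their set-valued behaviour in [1]. We know of no earlier analogue of the genericity theorem of [13] even for the semidefinite cone.

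Section 2 states the genericity results, and Section 3 studies the geometry of $\Lambda$. The types are defined and analysed in Section 4, and genericity is proved in Section 5. Section 6 treats the Kuhn–Tucker subset for convex $K$. Section 7 treats semidefinite constraints and recovers the standard case.

## 2. The genericity theorem

We give $C^3(\mathbb R^{n+1},\mathbb R^{1+m})$ the strong topology $C^3_S$ [12]. The precise conditions for the five types follow in Section 4.

**Definition 2.1.** $\mathcal F$ is the set of all $(f,G)$ for which every g.c. point has one of the Types 1–5. The set of points of Type $i$ is denoted by $\Sigma^i$.

**Theorem 2.1 (Genericity).** *For every closed definable set $K$ and every admissible stratification, $\mathcal F$ is $C^3_S$ open and dense.*

**Theorem 2.2.** *Let $(f,G)$ be of class $C^3$. For Lebesgue almost every $\omega=(a,b,c,E)$ in $\Omega=\mathbb R\times\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times n}$, the pair*

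$$f_\omega=f+\tfrac a2|x|^2+b^Tx,\qquad G_\omega=G+c+Ex\tag{4}$$

*belongs to $\mathcal F$.*

The model for Theorem 2.2 is the result of Rückmann and Tammer [19] on linear-quadratic perturbations in the standard case. In (4) a multiple of $|x|^2$ takes the place of a general quadratic form.

**Theorem 2.3.** *Let $(f,G)\in\mathcal F$. Then $\Sigma$ is closed, and $\Sigma\setminus\Sigma^1$ is closed and discrete. The set $\Sigma^1$ is a one-dimensional $C^2$-manifold, and the chamber and $\mathrm{QI}$ are constant on its components. Near each of its points, $\Sigma$ consists of that point and finitely many $C^1$-arcs issuing from it. Only points of Type 5 can be isolated in $\Sigma$.*

In the setting of [13], $\Sigma^1$ is dense in $\Sigma$. This already fails for a $2\times2$ semidefinite constraint (Example 7.1).

## 3. Walls and pages

We use three facts on definable sets [6].

- Finitely many definable sets and functions admit a compatible $C^k$ cell decomposition.
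- For $X\ne\emptyset$ one has $\dim(\overline X\setminus X)<\dim X$.
- A set whose fibres over a $d$-dimensional set have dimension at least $e$ has dimension at least $d+e$.

### 3.1. Stratifications

**Lemma 3.1.** *$K$ has an admissible stratification.*

**Proof.** For disjoint definable $C^3$-manifolds $S',S$, the points of $S$ at which Whitney's condition (a) fails form a definable set of dimension less than $\dim S$ [16].

We construct closed definable sets $K=K_m\supset\dots\supset K_{-1}=\emptyset$ with $\dim K_d\le d$, and take $S_d=K_d\setminus K_{d-1}$ as strata. Let $K_{d-1}$ be the closure of the set of $y\in K_d$ with one of the following properties:

- $K_d$ is not a $d$-dimensional $C^3$-manifold near $y$;
- condition (a) fails at $y$ for some $S_e$ with $e>d$;
- for some $e>d$, the fibre of $\overline{\Lambda_{S_e}}\setminus\Lambda_{S_e}$ over $y$ has dimension at least $m-d$.

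Each property defines a set of dimension less than $d$. For the last one this follows from $\dim(\overline{\Lambda_{S_e}}\setminus\Lambda_{S_e})\le m-1$. Excluding the second property makes $\Lambda$ closed, and excluding the third makes the strict vectors dense. □

### 3.2. Wall points

**Definition 3.1.** A point of $\Delta\cap\Lambda_S$ is a *wall point* if it has an open neighbourhood $O$ with the following properties.

**W1.** $W=\Delta\cap O$ is a connected $C^2$-hypersurface of $\Lambda_S$, and the projection $W\to S$ is a submersion.

For $p=(y,\eta)\in W$, the space $\{\zeta\mid(0,\zeta)\in T_pW\}$ is then a hyperplane of $N_yS$. We denote by $u\in N_yS$ a unit normal to it.

**W2.** $\Lambda\cap O$ is a finite union of $m$-dimensional $C^1$-submanifolds with boundary $W$, called *pages*. They are closed in $O$, and their interiors are connected and pairwise disjoint.

The interior of a page lies in one chamber. Two pages, the *inner* ones, make up $\Lambda_S\cap O$. The others are called *outer*.

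**W3.** Let $\Gamma$ be an outer page, and let interior points $p_k$ of $\Gamma$ converge to $p\in W$. If vectors $(\delta_k,\zeta_k)\in T_{p_k}\Gamma$ converge to a vector outside $T_pW$, then $\delta_k\ne0$ for large $k$, and all accumulation points of $\delta_k/|\delta_k|$ lie in $T_yS\oplus\mathbb Ru$.

The wall points form an $(m-1)$-dimensional $C^2$-manifold $\Delta^w$, which is open in $\Delta$.

**Lemma 3.2.** *$\Delta\setminus\Delta^w$ is contained in a definable set of dimension at most $m-2$.*

Property W2 is a generic form of Pawłucki's theorem [18], applied to $\Lambda$. For the o-minimal case, and for the connectedness argument in Step 1 below, see Trotman and Valette [21]. Statement (b) in that step is a form of Thom's condition; compare [16].

**Proof.** *Step 1: limits.* Consider a band $\{(s,r)\mid s\in C,\ 0<r<\varepsilon(s)\}$, where $C\subset\mathbb R^{m-1}$ is an open cell and $\varepsilon>0$ is continuous and definable. To *shrink* the band means to remove from $C$ a closed definable set of smaller dimension, to treat the remaining open cells separately, and to decrease $\varepsilon$. After shrinking, a given definable function on the band is $C^1$ and has constant sign. We claim that, after shrinking, the following also hold.

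(a) A definable function $\psi$ has a limit in $[-\infty,\infty]$ at every point $(s_0,0)$, $s_0\in C$.

(b) If all these limits vanish, then either $\psi\equiv0$, or $\partial_r\psi\neq0$ and $\partial_s\psi/\partial_r\psi$ tends to $0$ at every $(s_0,0)$.

For (a) we may take $\psi$ continuous and, after composition with a definable homeomorphism, bounded. Its accumulation values at $(s_0,0)$ form an interval, because the band is locally connected there. These intervals lie in the frontier of the graph, which has dimension at most $m-1$. So they are points for all $s_0$ outside a set of dimension at most $m-2$.

For (b), let $\partial_r\psi$ have constant sign. If it vanishes, then $\psi\equiv0$. Otherwise we may assume $\partial_r\psi>0$, so that $\psi>0$. By (a), $\partial_{s_j}\psi/\partial_r\psi$ has a limit at $(s_0,0)$. Suppose this limit is nonzero. Reversing $s_j$ if necessary, we have $\partial_{s_j}\psi\ge c\,\partial_r\psi$ nearby, with $c>0$. Then $\psi$ is nondecreasing along the segment from $(s_0,r)$ to $(s_0+(r/c)e_j,0)$ for small $r$. This is impossible, since $\psi$ starts positive and tends to zero.

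*Step 2: W1.* Decompose $\Delta$ into $C^2$-cells, each contained in some $\Lambda_S$. Discard the cells of dimension at most $m-2$ and the frontiers of all cells. Near each remaining point, $\Delta$ coincides with an $(m-1)$-dimensional cell $Z\subset\Lambda_S$.

Where $Z\to S$ is not a submersion, its rank is $\dim S-1$. If this happened on an open part of $Z$, the constant rank theorem would give an open subset of some $N_yS$ without strict vectors. Admissibility excludes this. Hence W1 holds outside a set of dimension at most $m-2$.

*Step 3: W2.* After permuting the coordinates of $\mathbb R^{2m}$, write $Z=\{(s,\theta(s))\mid s\in C\}$. The set

$$\{(s,r,w)\mid s\in C,\ (s,\theta(s)+w)\in\Lambda,\ r=|w|>0\}$$

has dimension at most $m$. By cell decomposition, over a shrunken band it is a finite disjoint union of graphs of $C^1$-maps $w_i(s,r)$, with $|w_i|=r$.

By (a), $\partial_rw_i$ has limits at $r=0$. They are finite by the mean value theorem. By (b), $\partial_sw_i\to0$. Thus

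$$(s,r)\mapsto(s,\theta(s)+w_i(s,r))\tag{5}$$

extends to a $C^1$-map for $r\geq0$, and $|\partial_rw_i|=1$ at $r=0$. Since $s$ and $r$ are continuous functions of the image point, (5) is an embedding for small $r$. Letting $s$ range over a small ball and $r$ over $[0,r_0)$ gives the pages.

*Step 4: W3.* Let $\pi$ be the nearest point map onto $S$. It is definable and $C^2$ near $S$. Put $\rho(y)=y-\pi(y)$. On an outer page, regard $\rho$ as a function of $(s,r)$ through (5). It vanishes exactly for $r=0$. Applying (b) to its components gives, after shrinking,

$$\partial_r\rho\ne0\quad(r>0),\qquad |\partial_s\rho|=o(|\partial_r\rho|)\quad\text{as }(s,r)\to(s_0,0).\tag{6}$$

Let $p_k=(y_k,\eta_k)$ and $(\delta_k,\zeta_k)$ be as in W3, and let $d_k$ be the value of $|\partial_r\rho|$ at $p_k$. The $\partial_r$-coefficient of $(\delta_k,\zeta_k)$ has a nonzero limit. By (6), $|D\rho(y_k)\delta_k|$ is at least a constant times $d_k$. Hence $|\delta_k|\ge cd_k>0$.

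Now let $(0,\zeta')\in T_pW$. The linear maps $T_{p_k}\Gamma\to T_{\pi(y_k)}S$ given by $(\delta,\zeta)\mapsto D\pi(y_k)\delta$ have a surjective limit, by W1. Their kernels therefore converge, and they contain vectors $(\delta'_k,\zeta'_k)\to(0,\zeta')$. The $\partial_r$-coefficients of these vectors tend to zero. So (6) gives

$$\delta'_k=D\rho(y_k)\delta'_k=o(d_k).$$

The form $\eta^Tdy$ vanishes on each $\Lambda_{S'}$, and so does its exterior derivative. Consequently

$$\langle\delta_k,\zeta'_k\rangle=\langle\delta'_k,\zeta_k\rangle=o(|\delta_k|).$$

Every accumulation point of $\delta_k/|\delta_k|$ is thus orthogonal to all such $\zeta'$, and so lies in $T_yS\oplus\mathbb Ru$. □

### 3.3. The Lagrange system

An $m$-dimensional subspace $\Pi\subset\mathbb R^m\times\mathbb R^m$ is *Lagrangian* if $\langle\delta,\zeta'\rangle=\langle\delta',\zeta\rangle$ for all $(\delta,\zeta),(\delta',\zeta')\in\Pi$. The tangent spaces of the $\Lambda_S$ are Lagrangian. By continuity, so are those of the pages.

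Let $P$ be the projection of $\Pi$ to the first factor. Then $(0,\zeta)\in\Pi$ if and only if $\zeta\perp P$. The formula

$$Q(\delta,\delta')=-\langle\zeta,\delta'\rangle,\qquad(\delta,\zeta)\in\Pi,\ \delta'\in P,$$

defines a symmetric form on $P$. Given a symmetric matrix $H$ and a matrix $B$ of matching size with $m$ rows, put

$$T_\Pi=B^{-1}(P),\qquad q_\Pi(\xi,\xi')=\xi^TH\xi'+Q(B\xi,B\xi')\quad\text{on }T_\Pi.$$

Since $T_\Pi^\perp=B^T(P^\perp)$, a vector $\xi$ lies in the kernel of $q_\Pi$ if and only if, for some $\zeta$,

$$H\xi=B^T\zeta,\qquad(B\xi,\zeta)\in\Pi.\tag{7}$$

We call $\Pi$ *nonsingular* if (7) has only the trivial solution $(\xi,\zeta)$. Equivalently, $\operatorname{Im}B+P=\mathbb R^m$ and $q_\Pi$ is nonsingular. This is an open condition on $(H,B,\Pi)$.

Unless stated otherwise, $B=D_xG$ and $H=D_x^2L$, where $L=f-\eta^TG$. For $\Pi=T_{(y,\eta)}\Lambda_S$, differentiation of $\langle\eta,y'\rangle=0$ along curves in $\Lambda_S$ gives $Q(y',y')=\langle\eta,y''\rangle$. Thus $Q$ is the second fundamental form of $S$, and $q_\Pi=q$ at a critical point. *A point with a strict multiplier is therefore a nondegenerate critical point exactly when this tangent space is nonsingular.*

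**Lemma 3.3.** *Let $\Gamma$ be a page, $p\in W$ and $\Pi=T_p\Gamma$. There is an integer $\kappa\ge0$, depending only on $\Gamma$ and $p$, with the following property. Let interior points $p_k$ of $\Gamma$ tend to $p$, put $\Pi_k=T_{p_k}\Gamma$, and let $(H_k,B_k)\to(H,B)$. If $\Pi$ is nonsingular for $(H,B)$, then for large $k$ the form $q_{\Pi_k}$ built from $(H_k,B_k)$ is nonsingular, and*

$$\operatorname{ind}q_{\Pi_k}=\operatorname{ind}q_\Pi+\kappa.\tag{8}$$

*The integer $\kappa$ is the number of eigenvalues of the second fundamental forms $Q_k$ which tend to $-\infty$.*

**Proof.** Choose $c$ such that all eigenvalues of $Q$ exceed $-c$. The number $-c$ is an eigenvalue of the form of a Lagrangian space exactly when that space contains a vector $(\delta,c\delta)\ne0$. This does not happen on $\Gamma$ near $p$. The interior of $\Gamma$ is locally connected at $p$, so the number of eigenvalues below $-c$ is a constant $\kappa$ there.

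It suffices to argue along subsequences. Let orthonormal eigenvectors $e_{ki}$ of $Q_k$ converge to $e_i$, and let their eigenvalues $\ell_{ki}$ converge to $\ell_i\in[-\infty,\infty]$. The space $\Pi_k$ is spanned by $\{0\}\times P_k^\perp$ and the vectors $(e_{ki},-\ell_{ki}e_{ki})$. Hence the $e_i$ with finite $\ell_i$ form an eigenbasis for $Q$ on $P$, with eigenvalues $\ell_i$. In particular, exactly $\kappa$ of the $\ell_i$ equal $-\infty$.

Let $P'_k$ be spanned by the $e_{ki}$ with finite $\ell_i$. Since $\operatorname{Im}B+P=\mathbb R^m$, we have $B_k^{-1}(P'_k)\to T_\Pi$. For the same reason, for each infinite $\ell_i$ there are bounded vectors $\xi_{ki}$ with $B_k\xi_{ki}\in e_{ki}+P'_k$. Complete a convergent basis of $B_k^{-1}(P'_k)$ by the vectors $|\ell_{ki}|^{-1/2}\xi_{ki}$. In this basis of $T_{\Pi_k}$, the matrix of $q_{\Pi_k}$ converges to the direct sum of $q_\Pi$ and the signs of the infinite $\ell_i$. □

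The pairs consisting of a point and a multiplier form the preimage of $\{0\}\times\Lambda$ under the $C^2$-map

$$\Psi(z,\eta)=\big(D_x^TL(z,\eta),\,G(z),\,\eta\big).$$

A space $\Pi$ is nonsingular exactly when $D_{(x,\eta)}\Psi$ is transversal to $\{0\}\times\Pi$.

**Definition 3.2.** A multiplier $\eta$ at $z$ is a *crossing* if $p=(G(z),\eta)$ is a wall point and $\Psi$ is transversal to $\{0\}\times W$ at $(z,\eta)$.

By a dimension count, this transversality says that $D\Psi$ maps no nonzero vector into $\{0\}\times T_pW$. At a crossing, each page $\Gamma$ gives a $C^1$-arc $\Psi^{-1}(\{0\}\times\Gamma)$ with endpoint $(z,\eta)$.

Since $T_p\Gamma$ is Lagrangian and contains $T_pW$, its projection satisfies $T_yS\subset P\subset T_yS\oplus\mathbb Ru$. An outer page is therefore of one of two kinds at $p$.

- It is *tangent* if $P=T_yS$. Then $T_p\Gamma=T_p\Lambda_S$.
- It is *transversal* if $P=T_yS\oplus\mathbb Ru$. For such a page we orient $u$ so that $\langle u,\delta\rangle>0$ for vectors $(\delta,\zeta)$ pointing into $\Gamma$.

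Tangent pages occur even for convex sets. An example is $K=\{y_2\ge|y_1|^{3/2}\}$, with the origin as a stratum.

## 4. Analysis of the five types

As in [13], we give for each type its defining conditions, its characteristic data and the local form of $\Sigma$. Throughout, $\bar z=(\bar x,\bar t)$ and $y=G(\bar z)\in S$.

We prepare the openness proof at the same time. An *approximating sequence* consists of data $(f_k,G_k)$ converging to $(f,G)$ in $C^3$ near $\bar z$, together with g.c. points $z_k\to\bar z$ of these data. Constant data are allowed.

Normalize the solutions $(\lambda_k,\eta_k)$ of (3) to length one, and pass to a convergent subsequence. Since $\Lambda$ is closed, the limit $(\lambda,\eta)$ solves (3) at $\bar z$. Thus $\bar z\in\Sigma$. Moreover, by (2):

$$\text{if $\eta$ is strict, then $G_k(z_k)\in S$ and $\eta_k$ is strict for large $k$.}\tag{9}$$

We call $\bar z$ *robust* if every approximating sequence has a subsequence consisting of points of Types 1–5. Points of each type will turn out to be robust.

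### 4.1. Points of Type 1

The point $\bar z$ has Type 1 if it is a nondegenerate critical point.

*Characteristic data:* the chamber and $\mathrm{QI}$.

By (9) and the implicit function theorem for $\Psi$, the set $\Sigma$ is locally the graph of a $C^2$-function $x(t)$. The chamber and $\mathrm{QI}$ are constant along it. Robustness follows from (9) and the openness of nonsingularity.

### 4.2. Points of Type 2

The point $\bar z$ has Type 2 if the following conditions hold.

**A1.** $\bar z$ is a critical point, with multiplier $\eta$.

**A2.** $\eta$ is a crossing.

**A3.** The tangent space of every page at $p=(y,\eta)$ is nonsingular.

Along an approximating sequence, the multipliers tend to $\eta$. So the corresponding points of $\Lambda$ lie on pages, whose tangent spaces are nonsingular for large $k$. Then $z_k$ has Type 1 if this point is interior to a page, and Type 2 if it lies on $W$. Hence $\bar z$ is robust.

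Extend each page across $W$ as a $C^1$-manifold. By A3 and the implicit function theorem, it yields a solution curve parametrized by $t$. By A2, exactly one half of this curve belongs to the page. Thus *$\Sigma$ consists locally of one $C^1$-arc for each page*, and the arc has the chamber of that page. The arcs meet only at $\bar z$, because multipliers of critical points are unique. The two inner arcs form a $C^2$-curve, on which $\mathrm{QI}=\operatorname{ind}q$.

For a tangent outer page, (8) gives $\mathrm{QI}=\operatorname{ind}q+\kappa$.

Now let $\Gamma$ be a transversal outer page, and $\Pi=T_p\Gamma$. Let $\hat v$ and $\tilde v=(\tilde\delta,\tilde\zeta)$ be the $t$-derivatives of $(G,\eta)$ at $\bar t$ along the inner curve and along the curve of $\Gamma$. Define $\sigma$ and $\gamma$ by

$$v_0:=\hat v-\sigma(0,u)\in T_pW,\qquad\gamma=\langle u,\tilde\delta\rangle.$$

Both numbers are nonzero, by A2. The arc of $\Gamma$ lies on the side $\gamma(t-\bar t)>0$.

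*Characteristic data:* $\operatorname{ind}q$; the chamber and $\kappa$ for each page; the signs of $\gamma,\sigma$ for each transversal page.

We have $\tilde v-\hat v=(B\xi,\zeta)$ with $H\xi=B^T\zeta$ and $\langle u,B\xi\rangle=\gamma$. Hence $T_\Pi=T\oplus\mathbb R\xi$. Since $(B\xi,\zeta+\sigma u)=\tilde v-v_0$ belongs to $\Pi$,

$$q_\Pi(\xi,\xi')=-\sigma\langle u,B\xi'\rangle\qquad(\xi'\in T_\Pi).$$

Thus $\xi$ is $q_\Pi$-orthogonal to $T$, and $q_\Pi(\xi,\xi)=-\sigma\gamma$. On $T$ the forms $q_\Pi$ and $q$ agree, because $T_pW$ lies in both $\Pi$ and $T_p\Lambda_S$ and projects onto $T_yS$. Now (8) gives, on the arc of $\Gamma$,

$$\mathrm{QI}=\operatorname{ind}q+\kappa+\begin{cases}1,&\gamma\sigma>0,\\0,&\gamma\sigma<0.\end{cases}\tag{10}$$

In the standard case $\kappa=0$, and (10) becomes relation (24) of [13].

### 4.3. Points of Type 3

The first two conditions for Type 3 are the following.

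**B1.** $\bar z$ is a critical point with a strict multiplier.

**B2.** The kernel of $q$ is one-dimensional.

Write $S=\varphi^{-1}(0)$ near $y$, with a $C^3$-submersion $\varphi$ into $\mathbb R^d$. Put $X=(x,\nu)$ and $\mathcal L(X,t)=f-\nu^T\varphi(G)$. Through $\eta=D\varphi^T\nu$, the equation $D_X\mathcal L=0$ is equivalent to $\Psi\in\{0\}\times\Lambda_S$.

At a critical point, the bordered matrix $\mathcal M=D_X^2\mathcal L$ has the same nullity as $q$, and $\operatorname{ind}\mathcal M=d+\operatorname{ind}q$ (see [4]). Let $e$ be a unit vector in its kernel at $\bar z$. The $x$-part of $e$ is nonzero, by regularity. Put

$$\beta_1=D_X^3\mathcal L(e,e,e),\qquad\beta_2=D_tD_X\mathcal L\cdot e.$$

The last condition is:

**B3.** $\beta_1\beta_2\ne0$.

*Characteristic data:* the chamber, $\operatorname{ind}q$ and $\operatorname{sign}(\beta_1\beta_2)$.

The inequality $\beta_2\neq0$ says that $D_X\mathcal L$ is a submersion, or equivalently that $\Psi$ is transversal to $\{0\}\times\Lambda_S$. The solutions then form a $C^2$-curve $(X(s),t(s))$ with tangent $(e,0)$ at $s=0$. Differentiating the equation twice and multiplying by $e$ gives

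$$t''(0)=-\beta_1/\beta_2.$$

These interpretations show that B3 does not depend on $\varphi$.

By (9), $\Sigma$ is locally a $C^2$-curve with a quadratic turning point. The small eigenvalue of $\mathcal M$ along the curve is $\beta_1s+o(s)$. Hence $\mathrm{QI}=\operatorname{ind}q$ for $\beta_1s>0$, and $\mathrm{QI}=\operatorname{ind}q+1$ for $\beta_1s<0$. The chamber does not change.

Along an approximating sequence, either $\mathcal M$ is nonsingular, or B2 and B3 hold by continuity. Together with (9), this proves robustness.

### 4.4. Points of Type 4

Suppose that $\bar z$ is not regular, but that $G$, as a map on $\mathbb R^{n+1}$, is transversal to $S$ at $\bar z$. Then the singular multipliers span a line. Exactly one of them, $\bar\eta$, satisfies

$$\bar\eta^TDG(\bar z)=Dt.\tag{11}$$

Near $\bar z$, the set $M_S=G^{-1}(S)$ is a $C^3$-manifold. Its tangent space at $\bar z$ is $T\times\{0\}$, so $\bar z$ is a critical point of $t|_{M_S}$. Let $A$ be the Hessian there. It equals $q_\Pi$ for $\Pi=T_{(y,\bar\eta)}\Lambda_S$ and $H=-D_x^2(\bar\eta^TG)$. Let $w\in T$ represent $D_xf|_T$.

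Such a point has Type 4 if the following conditions hold.

**C1.** $T\ne\{0\}$.

**C2.** $\bar\eta$ is strict.

**C3.** $A$ is nonsingular, and $\alpha=w^TA^{-1}w\neq0$.

*Characteristic data:* the chambers of $(y,\pm\bar\eta)$, $\operatorname{ind}A$ and $\operatorname{sign}\alpha$.

As $w\ne0$, every solution of (3) at $\bar z$ has $\lambda=0$. By (9), the nearby g.c. points lie in $M_S$. They are therefore the critical points of $(t-\varepsilon f)|_{M_S}$ for small $\varepsilon$, that is, the solutions of

$$Dt-\varepsilon Df=\eta^TDG,\qquad\eta\in N_{G(z)}S.\tag{12}$$

By C3 they form a $C^2$-curve $z(\varepsilon)$ with $z'(0)=(A^{-1}w,0)$. Along it $t'=\varepsilon f'$, so $t''(0)=\alpha$. Again $\Sigma$ has a quadratic turning point.

For $\varepsilon\ne0$ the point is regular, since $Dt=\varepsilon Df\neq0$ on the tangent space of $M_S$. Its multiplier is $-\eta/\varepsilon$, where $\eta\to\bar\eta$. The form $-\varepsilon q$ is the restriction of the Hessian of $(t-\varepsilon f)|_{M_S}$ to the kernel of $Df$. So it tends to $A|_{w^\perp}$.

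The vector $A^{-1}w$ is $A$-orthogonal to $w^\perp$, and $A$ takes the value $\alpha$ on it. Hence $A|_{w^\perp}$ is nonsingular. Its index $j$ equals $\operatorname{ind}A$ if $\alpha>0$, and $\operatorname{ind}A-1$ if $\alpha<0$. Both arcs thus consist of points of Type 1:

- for $\varepsilon<0$, the chamber is that of $(y,\bar\eta)$ and $\mathrm{QI}=j$;
- for $\varepsilon>0$, the chamber is that of $(y,-\bar\eta)$ and $\mathrm{QI}=\dim T-1-j$.

An approximating sequence satisfies (12) for its own data, with $\varepsilon_k\to0$. If $\varepsilon_k\neq0$, the same argument gives Type 1. If $\varepsilon_k=0$, continuity gives Type 4. Hence $\bar z$ is robust.

### 4.5. Points of Type 5

The point $\bar z$ has Type 5 if the following conditions hold.

**D1.** $\dim S=m-n-1$ and $\operatorname{Im}DG(\bar z)\oplus T_yS=\mathbb R^m$.

**D2.** The vector $\bar\eta\in N_yS$ determined by (11) is strict.

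**D3.** Every multiplier at $\bar z$ which is not strict is a crossing.

By D1, the point $\bar z$ is not regular and is isolated in $G^{-1}(S)$. There is a unique $\beta\in N_yS$ with $Df=\beta^TDG$, and the multipliers form the line

$$\beta-\tau\bar\eta,\qquad\tau\in\mathbb R.\tag{13}$$

The only vectors which $D\Psi$ maps into the tangent space of $\{0\}\times\Lambda_S$ are the multiples of $(0,\bar\eta)$. So a wall point on the line (13) is a crossing exactly when $\langle u,\bar\eta\rangle\neq0$.

The set of $\tau$ for which (13) is not strict is compact by D2, and discrete by D3. Let it consist of $\tau_1<\dots<\tau_r$, where $r\ge0$.

*Characteristic data:* the outer pages at these crossings, with their chambers and numbers $\kappa$, and the signs occurring below.

We show that *$\Sigma$ consists locally of $\bar z$ and one $C^1$-arc for each outer page at each crossing*. Consider an approximating sequence.

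Suppose first that $G_k(z_k)\in S$. Then D1 and D2 persist. The non-strict values of $\tau$ remain bounded and accumulate only at the $\tau_j$. They therefore give wall points, at which $\langle u,\bar\eta\rangle\ne0$ persists. So $z_k$ has Type 5.

Suppose next that $G_k(z_k)\notin S$. By (9) and D2, along a subsequence $z_k$ has multipliers tending to a crossing. The corresponding points $p_k\in\Lambda$ may be assumed interior to one outer page $\Gamma$. Let $(\dot z_k,\zeta_k)$ be any unit vectors with

$$D\Psi_k\cdot(\dot z_k,\zeta_k)\in\{0\}\times T_{p_k}\Gamma.$$

By the crossing property, no accumulation point of $(DG_k\dot z_k,\zeta_k)$ lies in $T_pW$. Now W3 and D1 show that $\dot z_k\neq0$ and that the lines $\mathbb R\dot z_k$ converge to $\mathbb Rv$, where $v$ is determined by $DG\cdot v\in u+T_yS$. By (11),

$$Dt\cdot v=\langle u,\bar\eta\rangle\ne0.$$

A nontrivial solution of (7) at $z_k$ would give such a vector with vanishing $t$-component. Hence $z_k$ has Type 1 for large $k$, and $\bar z$ is robust.

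For constant data, the same argument shows that $t$ is strictly monotone along the arc of $\Gamma$, and that $dx/dt$ has a limit at $\bar t$. So the arc projects to the graph of a $C^1$-function on a one-sided interval. This proves the description of $\Sigma$.

It remains to find the indices. Let $\Gamma$ be transversal. Since $\operatorname{Im}B\oplus T_yS=\bar\eta^\perp$, the space $\Pi=T_p\Gamma$ is nonsingular with $T_\Pi=\{0\}$. By (8) and (11), the arc satisfies

$$\mathrm{QI}=\kappa,\qquad\operatorname{sign}(t-\bar t)=\operatorname{sign}\langle u,\bar\eta\rangle.\tag{14}$$

Let $\Gamma$ be tangent. Apply Lemma 3.3 with the full derivatives $(D_z^2L,DG)$ in place of $(H,B)$. By D1, the resulting form $\hat q$ along the arc is nonsingular of index $\kappa$. Its restriction to $Dt=0$ is $q$. Put $\tau(t)=D_tL$ along the arc. Differentiating $D_zL=\tau Dt$ gives $\hat q(z',\cdot)=\tau'Dt$. Hence $\tau'\ne0$. We obtain $\mathrm{QI}=\kappa$ if $\tau'>0$, and $\mathrm{QI}=\kappa-1$ if $\tau'<0$.

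## 5. Proof of the genericity theorem

Theorem 2.3 follows from the local descriptions in Section 4.

For the other two theorems we use Sard's theorem [12]: the critical values of a $C^k$-map from a manifold of dimension at most $\dim\Omega+k-1$ into $\Omega$ form a null set. We also use that a $C^1$-map between manifolds of equal dimension sends null sets to null sets.

**Proof of Theorem 2.2.** Each of the following four steps removes a null set from $\Omega$.

*Step 1: multipliers.* The map $(z,\eta,\omega)\mapsto\Psi_\omega(z,\eta)$ is a $C^2$-submersion, as one sees by varying $b,c,\eta$. For a $C^2$-submanifold $Z\subset\mathbb R^{2m}$, the preimage $\mathcal C(Z)$ of $\{0\}\times Z$ is thus a $C^2$-manifold of dimension

$$\dim\Omega+1+\dim Z-m.\tag{15}$$

Solving for $b$ and $c$, we may use $(z,p,a,E)$, with $p\in Z$, as coordinates on it. A point $\omega$ is a regular value of the projection $\mathcal C(Z)\to\Omega$ exactly when $\Psi_\omega$ is transversal to $\{0\}\times Z$.

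Apply Sard's theorem with $Z=\Lambda_S$, with $Z=\Delta^w$, and with the cells of the exceptional set of Lemma 3.2. For almost every $\omega$, the map $\Psi_\omega$ is transversal to each $\{0\}\times\Lambda_S$, and every non-strict multiplier is a crossing. This applies to regular and nonregular points alike.

*Step 2: condition A3.* Consider the open part of $\mathcal C(\Delta^w)$ where $z$ is regular. The tangent space $\Pi$ of each page satisfies $P\supset T_yS$, so $\operatorname{Im}B+P=\mathbb R^m$. For fixed $(z,p,E)$, the form $q_\Pi$ depends on $a$ only through the summand $a|\xi|^2$. It is therefore singular for only finitely many $a$.

By Fubini's theorem, the relatively closed set where A3 fails is null. By (15), its image in $\Omega$ is null as well. For the remaining $\omega$, every critical point with a non-strict multiplier has Type 2.

*Step 3: singular Hessians.* Cover $S$ by the domains of countably many submersions $\varphi$ as in Section 4.3. On the corresponding regular part of $\mathcal C(\Lambda_S)$, the matrix $\mathcal M$ is a $C^1$-function with $\partial_a\mathcal M=\operatorname{diag}(I_n,0)$.

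Let $\mathcal H$ be the set where $\mathcal M$ has nullity one. Locally, $\mathcal H$ is the zero set of a simple eigenvalue. The $a$-derivative of this eigenvalue is the squared norm of the $x$-part of $e$, which is positive. Hence $\mathcal H$ is a $C^1$-hypersurface, of dimension $\dim\Omega$. Remove the critical values of $\mathcal H\to\Omega$.

For a remaining $\omega$, consider a critical point at which $q$ is singular. By Step 1, the matrix $(\mathcal M,\,D_tD_X^T\mathcal L)$ has full row rank. This gives B2 and $\beta_2\neq0$. The fibre of $\mathcal C(\Lambda_S)$ over $\omega$ has tangent $(e,0)$. It is transversal to $\mathcal H$, since $\mathcal H\to\Omega$ is a local diffeomorphism at this point. The derivative of the eigenvalue along the fibre is $\beta_1$, so $\beta_1\neq0$. Thus every critical point with a strict multiplier has Type 1 or 3.

*Step 4: nonregular points.* For $\eta\neq0$ put

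$$\Psi^0_\omega(z,\eta)=\big((D_xG_\omega)^T\eta,\ G_\omega,\ \eta\big).$$

Varying $E,c,\eta$ shows that this is a $C^2$-submersion in $(z,\eta,\omega)$. Its preimages again have the dimension (15).

The manifold $Z_S=\Lambda_S\cap\{|\eta|=1\}$ is empty or has dimension $m-1$. The set $\Delta\cap\{|\eta|=1\}$ has dimension at most $m-2$. Hence, for almost every $\omega$, all singular multipliers are strict and $\Psi_\omega^0$ is transversal to each $\{0\}\times Z_S$.

Consider a nonregular g.c. point for such an $\omega$, with a unit singular multiplier $\eta$. The second component of $\Psi^0_\omega$ shows that $G_\omega$ is transversal to $S$. By a dimension count, $D\Psi^0_\omega$ maps no nonzero vector into the tangent space of $\{0\}\times Z_S$.

Suppose that $A$ has a kernel vector $\xi\ne0$. Then (7) has a solution $(\xi,\zeta)$ with $H=-D_x^2(\eta^TG_\omega)$ and $\Pi=T_{(y,\eta)}\Lambda_S$. Adding a multiple of $\eta$ to $\zeta$, we can arrange $\zeta\perp\eta$. Then $((\xi,0),\zeta)$ is mapped into that tangent space, a contradiction. So $A$ is nonsingular.

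If $T=\{0\}$, then D1 and D2 hold, and Step 1 gives D3. The point has Type 5.

If $T\neq\{0\}$, only $\alpha\ne0$ remains to be arranged. The full preimage of $\{0\}\times Z_S$ has dimension $\dim\Omega$, and $b$ is a free coordinate on it. Consider its open part where $G_\omega$ is transversal to $S$ and $A$ is nonsingular. There $\alpha$ is continuous, and it is a nonzero polynomial in $b$ when the other coordinates are fixed. Its zero set is therefore null, and so is the image of that set in $\Omega$. For the remaining $\omega$ the point has Type 4. □

**Proof of Theorem 2.1.** Whether $z$ is a g.c. point, and whether it has a given type, depends only on the 3-jet of $(f,G)$ at $z$. Let $\mathcal B$ be the set of 3-jets of g.c. points which have none of the five types.

Represent a convergent sequence in $\mathcal B$ by Taylor polynomials. This gives an approximating sequence. Its limit is a g.c. point which is not robust, and so has none of the types. Hence $\mathcal B$ is closed. The data whose 3-jets avoid a closed set form a $C_S^3$ open set, so $\mathcal F$ is open.

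Let $\mathcal F_j$ be the open set of data whose jets avoid $\mathcal B$ on the ball $|z|\le j$. Multiply the perturbations in (4) by a smooth function with compact support which equals one near this ball. Choosing $\omega$ small and as in Theorem 2.2, we see that $\mathcal F_j$ is dense. The strong topology has the Baire property [12, Chapter 2]. Therefore $\mathcal F=\bigcap_j\mathcal F_j$ is dense. □

## 6. The Kuhn–Tucker subset

In this section $K$ is also convex and nonempty. For $y\in K$ put

$$C(y)=\{\eta\mid\langle\eta,y'-y\rangle\ge0\ \text{ for all }y'\in K\}.$$

This closed convex cone lies in $N_yS$ when $y\in S$.

**Definition 6.1.** $\Sigma_{KT}$ is the closure of the set of points $z\in\Sigma^1$ whose multiplier lies in $C(G(z))$. *Robinson's constraint qualification* holds at a feasible point $z$ if no singular multiplier lies in $C(G(z))$.

**Theorem 6.1.** *Let $K$ be closed, convex and definable, and let $(f,G)\in\mathcal F$. Then $\Sigma_{KT}$ is a one-dimensional piecewise $C^1$-manifold with boundary. Its boundary consists exactly of the feasible points $z$ at which Robinson's constraint qualification fails and $G(z)$ is not in the relative interior of $K$.*

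In the standard case this is the description of the boundary in [13, Theorem 4.1]. The proof uses Minty's parametrization [17], which plays the role of the piecewise smooth Kuhn–Tucker equations in [15].

**Proof.** Let $\Lambda^+\subset\Lambda$ be the graph of $C$. It is closed. The map $(y,\eta)\mapsto y-\eta$ is a homeomorphism of $\Lambda^+$ onto $\mathbb R^m$, the inverse being given by the metric projection onto $K$. By invariance of domain, $\Lambda^+\setminus\Delta$ is open in $\Lambda\setminus\Delta$. It is therefore a union of chambers.

Near a wall point in $\Lambda^+$, the set $\Lambda^+$ is consequently a union of $j\geq1$ pages. Such a union has local homology of rank $j-1$ in degree $m$. Since $\Lambda^+$ is a manifold, *exactly two pages belong to $\Lambda^+$*.

It follows from Section 4 that exactly two arcs of $\Sigma_{KT}$ meet at each of its points of Type 1, 2 or 3. These points are regular, so the constraint qualification holds there.

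Let $\bar z$ have Type 4 or 5, and let $i\in\{0,1,2\}$ be the number of the vectors $\pm\bar\eta$ lying in $C(y)$. Such a vector is strict, and hence interior to $C(y)$ in $N_yS$. The constraint qualification means $i=0$. The point $y$ is relatively interior to $K$ exactly when $C(y)$ is a linear space. For $i\ge1$ this happens exactly when $i=2$. So the condition in the theorem is $i=1$.

At a point of Type 4, exactly $i$ of the two arcs belong to $\Sigma_{KT}$, by Section 4.4. This is the assertion.

At a point of Type 5, consider the closed interval

$$I=\{\tau\mid\beta-\tau\bar\eta\in C(y)\}.$$

Its finite endpoints are among the $\tau_j$. At $\tau_j\in I$ the line (13) passes from one inner page to the other. An inner page lies in $\Lambda^+$ exactly when $I$ extends to the corresponding side of $\tau_j$. The rest of the two pages in $\Lambda^+$ are outer, and each of these gives an arc of $\Sigma_{KT}$.

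The total number of such arcs is thus two if $I$ is nonempty and compact, one if $I$ is a half-line, and zero otherwise. Finally, $I$ is unbounded above exactly when $-\bar\eta\in C(y)$, and unbounded below exactly when $\bar\eta\in C(y)$. So $I$ is a half-line exactly when $i=1$. □

## 7. Semidefinite constraints

Let $V$ be the space of real symmetric matrices with a fixed block-diagonal pattern, equipped with the trace inner product. Let $K$ be the product of $\{0\}\subset\mathbb R^l$ and the positive semidefinite cone in $V$. We stratify $K$ by the ranks of the blocks, and write $Y,\mu$ for the matrix parts of $y,\eta$.

The normal space is given by $\mu Y=0$, so $\Lambda$ is closed. The second fundamental form is the familiar curvature term

$$Q(\delta,\delta)=2\operatorname{tr}(\mu\,\delta\,Y^\dagger\delta),\tag{16}$$

where $Y^\dagger$ is the Moore–Penrose inverse [20]. We define the *linear index* by $\mathrm{LI}=\operatorname{ind}\mu$.

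**Lemma 7.1.** *This stratification is admissible. A normal vector is strict exactly when $\operatorname{Ker}Y\cap\operatorname{Ker}\mu=\{0\}$. It gives a wall point exactly when this intersection is a line $\mathbb Re$, with $|e|=1$. In that case there is one outer page. It is transversal, with $u=ee^T$, and $\kappa$ is the number of negative eigenvalues of $\mu$ in the block containing $e$.*

**Proof.** If the common kernel is trivial, then $Y$ and $\mu$ have complementary ranks in each block. Nearby pairs in $\Lambda$ have the same ranks, so $\eta$ is strict. Such vectors are dense in the normal space.

Otherwise the common kernel contains a unit vector $e$ supported in one block. The pairs $(Y+s\,ee^T,\mu)$ with $s>0$ show that $\eta$ is not strict. If the common kernel has dimension at least two, these pairs lie in $\Delta\setminus\Lambda_S$, and W1 fails.

Let the common kernel be a line. Within $\Lambda_S$, the set $\Delta$ is locally the zero set of a simple eigenvalue of $\mu|_{\operatorname{Ker}Y}$. The gradient of this eigenvalue in the fibre is $ee^T$.

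A nearby pair outside $\Lambda_S$ has complementary ranks, so it is not in $\Delta$. Splitting off the small positive eigenvalue of its first matrix writes it uniquely as

$$(Y'+s\,e'e'^T,\mu'),\qquad s>0,$$

where $(Y',\mu')\in\Delta\cap\Lambda_S$ has common kernel $\mathbb Re'$ and $|e'|=1$. This gives W1 and W2, with one outer page whose tangent space is $T_pW\oplus\mathbb R(ee^T,0)$. Property W3 holds because the limit of the $\delta_k$ is then a nonzero element of $T_yS\oplus\mathbb Ru$.

On the outer page, (16) equals $(2/s)(\delta e')^T\mu'(\delta e')$ plus a bounded form. As $\delta$ runs through the tangent space of the stratum, $\delta e'$ runs through all vectors of the block. Counting the eigenvalues which tend to $-\infty$ gives $\kappa$. □

Thus three arcs meet at a point of Type 2. On the outer arc $\mathrm{LI}=\operatorname{ind}\mu$, and $\mathrm{QI}$ is given by (10).

At a point of Type 5, let $\mu_0$ and $\bar\mu$ be the matrix parts of $\beta$ and $\bar\eta$, restricted to $\operatorname{Ker}Y$. Condition D2 says that $\bar\mu$ is nonsingular. A real root of

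$$\chi(\tau)=\det(\mu_0-\tau\bar\mu)$$

is simple exactly when the kernel is a line $\mathbb Re$ with $e^T\bar\mu e\ne0$. So D3 says that *all real roots of $\chi$ are simple*.

There is one arc for each real root $\tau_j$. Let $e_j$ span the corresponding kernel, and put

$$\gamma_j=\operatorname{sign}(e_j^T\bar\mu e_j),\qquad\nu_j=\operatorname{ind}\bar\mu+\gamma_1+\dots+\gamma_j.$$

The index of $\mu_0-\tau\bar\mu$ equals $\nu_0=\operatorname{ind}\bar\mu$ for $\tau<\tau_1$, and it changes by $\gamma_j$ at $\tau_j$. Hence the $j$th arc has $\mathrm{LI}=\min(\nu_{j-1},\nu_j)$. By (14), it lies on the side $\gamma_j(t-\bar t)>0$ and has $\mathrm{QI}=\kappa$. For a single block this means $\mathrm{QI}=\mathrm{LI}$.

**Example 7.1.** Let $n=2$, $l=0$, $f=x_2$ and

$$G(x,t)=\begin{pmatrix}x_1+t&x_2\\x_2&x_1-t\end{pmatrix}.$$

The origin has Type 5, with $\chi(\tau)=-(\tau^2+1)/4$. It is therefore isolated in $\Sigma$. The zero of $G$ and the absence of real roots persist under small perturbations. So $\Sigma^1$ fails to be dense in $\Sigma$ for a nonempty open set of data.

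Finally, let all blocks have size one and let $l<n$. This is the setting of [13]. Here $Q=0$ and $\kappa=0$, and our conditions reduce to those of [13] as follows.

- For Type 2, a wall point has exactly one vanishing active inequality multiplier. Our A3 is their A4 and A5, and the crossing condition is then their A6.
- For Type 3, expanding $\beta_1,\beta_2$ gives their expressions (34) and (35).
- For Type 4, our $A$ is a negative multiple of their matrix (40).
- For Type 5, the roots of $\chi$ are the quotients of the diagonal entries of $\mu_0$ and $\bar\mu$. Their simplicity is condition D4 of [13].

Hence Theorem 2.1 contains the genericity theorem of [13].
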